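# Metric Subregularity and the Proximal Point Algorithm: A Sharp Threshold for Semialgebraic Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much nonconvexity can be offset by metric subregularity. Let $f$ be a $\sigma$-weakly convex function on a Euclidean space whose subdifferential is globally metrically subregular for zero with constant $\rho$. We prove that if $\sigma\rho<1$, then the stationary values of $f$ form an interval. For semialgebraic $f$, it follows that every stationary point is a global minimizer and that the proximal point algorithm with step size $1/(2\sigma)$ contracts the optimality gap by a factor of $4/5$ at every step. If $\sigma\rho\ge1$, then every deterministic algorithm based on resolvents and local information needs $\Omega(\sigma\Delta/\epsilon^2)$ queries to find an $\epsilon$-stationary point of some semialgebraic function of this kind, in high dimension and with initial gap at most $\Delta$. The same holds for randomized algorithms if $\sigma\rho>1$. The proximal point algorithm attains this order with no subregularity at all.

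**Keywords:** metric subregularity • proximal point algorithm • submonotone • weakly convex • stationary values • oracle complexity

## 1. Introduction

This paper concerns the computation of stationary points of nonconvex functions by the *proximal point algorithm* (Rockafellar [18]) and by other methods with access to resolvents. For maximal monotone mappings, the proximal point algorithm converges linearly under *metric subregularity*, which bounds the distance to the solution set by a multiple $\rho$ of the residual (Leventhal [10]).

Without monotonicity, Aragón Artacho et al. [2] obtained linearly convergent proximal sequences from metric regularity or strong metric subregularity. Luke and Tam [14] showed that plain subregularity suffices locally if the mapping, scaled by the step size $\lambda$, is maximal *submonotone* with a violation $\tau$ such that
$$\tau(1+\rho/\lambda)^2<1/2, \tag{1}$$
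and a range condition holds. Subregularity can thus pay for some loss of monotonicity. It is natural to ask how large a loss it can pay for, and whether another algorithm could do better.

For minimization problems, there are two further lines of work. The first goes back to Luo and Tseng [15] (see also Atenas et al. [3], Li and Pong [11]). It allows any $\rho$ and assumes that stationary points with different values are separated. The resulting linear rates are asymptotic, and the limit need not be a minimizer. The second, represented for weakly convex functions by Liao et al. [13], assumes an error bound for the distance to the set of *minimizers*. This presupposes that no other stationary points are present.

Our main contribution is to answer the question for semialgebraic minimization problems under global hypotheses. For functions bounded below, submonotonicity of $\partial f$ is equivalent to $\sigma$-weak convexity of $f$, and (1) forces $\sigma\rho<1/8$. We show that the true threshold is $\sigma\rho=1$ and that the transition is abrupt. Consider semialgebraic, $\sigma$-weakly convex functions of arbitrary dimension, with global subregularity constant $\rho$ and initial gap at most $\Delta$. The number of queries that a deterministic algorithm needs to find an $\epsilon$-stationary point is
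$$O\big(\log(\sigma\Delta/\epsilon^2)\big)\quad\text{if }\sigma\rho<1,\qquad\qquad \Theta\big(\sigma\Delta/\epsilon^2\big)\quad\text{if }\sigma\rho\ge1,$$
with absolute constants (Corollary 2). Below the threshold, subregularity excludes saddle points and spurious local minimizers, so the proximal point algorithm solves the global problem (Theorem 2). At and above the threshold, subregularity does not improve the worst-case order of complexity (Theorem 3). The positive result uses semialgebraicity only to ensure that the set of stationary values has empty interior, and even this is unnecessary when $\sigma\rho<4\sqrt2-5\approx0.657$.

The closest predecessor of the positive result is Drusvyatskiy et al. [8, theorem 3.1]. That theorem involves the same product condition and the auxiliary function $h$ used below, and it gives *local* minimality once nearby stationary points are known to share one value. The new step here is an intermediate value theorem that compares stationary points at any distance from each other (Theorem 1). Its proof deforms paths, as in the mountain pass theorem of Ambrosetti and Rabinowitz [1].

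Lower bounds without subregularity are due to Carmon et al. [6] for smooth functions, Hamaguchi et al. [9] for composite problems, and Li and Pan [12] for subgradient oracles. We use the established technique of hiding a chain of coordinates by a rotation (Carmon et al. [6], Nemirovski and Yudin [16], Woodworth and Srebro [20]). The new step is a chain that is globally subregular with $\sigma\rho$ exactly one.

Section 2 fixes notation and relates submonotonicity to weak convexity. Section 3 studies stationary values, and Section 4 applies the results to the proximal point algorithm. The lower bound is proved in Section 5.

## 2. Preliminaries

Throughout, $\mathbb E$ is a Euclidean space and $f:\mathbb E\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc), with limiting subdifferential $\partial f$. The set of *stationary points* is $S:=(\partial f)^{-1}(0)$, with distance function $d_S$ and projector $P_S$. The elements of $f(S)$ are the *stationary values*. We write $\mathbb B_r(x)$ for a closed ball, $\iota_C$ for the indicator function of $C$, and $t^+:=\max\{t,0\}$.

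**Definition 1** (Metric Subregularity)**.** The mapping $\partial f$ is *metrically subregular* for zero on $U\subseteq\mathbb E$ with constant $\rho>0$ if $S\ne\emptyset$ and
$$(\forall u\in U)(\forall v\in\partial f(u)):\quad d_S(u)\le\rho\|v\|. \tag{2}$$

For $\sigma>0$, we call $f$ *$\sigma$-weakly convex* if $f+\frac\sigma2\|\cdot\|^2$ is convex. In this case, $v\in\partial f(u)$ if and only if
$$(\forall y\in\mathbb E):\quad f(y)\ge f(u)+\langle v,y-u\rangle-\tfrac\sigma2\|y-u\|^2. \tag{3}$$
In particular, $S$ is closed and
$$(\forall p,q\in S):\quad |f(p)-f(q)|\le\tfrac\sigma2\|p-q\|^2. \tag{4}$$
For $\lambda\in(0,1/\sigma)$, the resolvent $J_\lambda:=(\mathrm{Id}+\lambda\partial f)^{-1}$ is single valued and Lipschitz continuous on $\mathbb E$, and its fixed point set is $S$. The proximal point algorithm is the iteration $x^{n+1}=J_\lambda x^n$.

**Definition 2** (Submonotonicity; Luke and Tam [14])**.** A mapping $F:\mathbb E\rightrightarrows\mathbb E$ is *submonotone* on $\mathbb E$ with violation $\tau\ge0$ if
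$$(\forall (u,v),(u',v')\in\operatorname{gph}F):\quad-\tau\|(u+v)-(u'+v')\|^2\le\langle u-u',v-v'\rangle .$$

The next result explains why we work with weakly convex functions. Note that $\sigma\mapsto\sigma/(1-\sigma)^2$ maps $(0,1)$ bijectively onto $(0,\infty)$.

**Proposition 1** (Submonotone Subdifferentials)**.** *Let $f$ be bounded below, let $\sigma\in(0,1)$, and let $\tau=\sigma/(1-\sigma)^2$. Then $\partial f$ is submonotone on $\mathbb E$ with violation $\tau$ if and only if $f$ is $\sigma$-weakly convex.*

**Proof.** Put $x=u-u'$ and $y=v-v'$. Because $\tau/(1+2\tau)=\sigma/(1+\sigma^2)$, the inequality in Definition 2 is equivalent to
$$0\le\langle y+\sigma x,\,x+\sigma y\rangle=(1-\sigma^2)\langle y+\sigma x,x\rangle+\sigma\|y+\sigma x\|^2. \tag{5}$$
Weak convexity gives $\langle y+\sigma x,x\rangle\ge0$ and hence (5).

Conversely, assume (5), take $s\in(\sigma,1/\sigma)$, and let $g=f+\frac s2\|\cdot\|^2$. If $w\in\partial g(u)\cap\partial g(u')$, then $y=-sx$. Thus (5) reads $(\sigma-s)(1-\sigma s)\|x\|^2\ge0$, and so $u=u'$. On the other hand, the coercive function $g-\langle w,\cdot\rangle$ has a minimizer, at which $w$ is a subgradient of $g$. Hence $w\in\partial g(u)$ implies that $u$ minimizes $g-\langle w,\cdot\rangle$, and $\partial g$ is monotone. A proper lsc function with monotone subdifferential is convex (Rockafellar and Wets [19, theorem 12.17]). Now let $s\downarrow\sigma$. □

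**Remark 1.** Suppose that $f$ is bounded below and $\lambda\partial f$ is submonotone on $\mathbb E$ with violation $\tau>0$. By Proposition 1, $f$ is $\sigma$-weakly convex for some $\sigma\le\tau/\lambda$. Then $\tau(1+\rho/\lambda)^2\ge4\tau\rho/\lambda\ge4\sigma\rho$, so (1) implies $\sigma\rho<1/8$.

## 3. Stationary Values

In this section, $f$ is $\sigma$-weakly convex with $S\neq\emptyset$, and
$$h:=f+\tfrac\sigma2d_S^2 .$$
By (3), $h(x)\ge f(p)$ whenever $p\in P_S(x)$. We shall use two operations that do not increase $h$: moving toward a nearest stationary point and, when $\sigma\rho<1$, taking a short proximal step.

**Lemma 1.** *Let $\lambda\in(0,1/\sigma)$, $x\in\mathbb E$, $u=J_\lambda x$, and $v=(x-u)/\lambda\in\partial f(u)$. The following assertions hold.*

a. $f(u)\le f(x)-\lambda(1-\sigma\lambda/2)\|v\|^2$.

b. *If $\lambda\le1/(2\sigma)$, then $\|x-u\|\le d_S(x)$.*

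c. *If $d_S(u)\le\rho\|v\|$, then $h(u)\le h(x)-\lambda(1-\sigma\rho-\sigma\lambda/2)\|v\|^2$.*

d. *If $p\in P_S(u)$, then $h\le h(u)$ on the segment $[u,p]$, and $h(u)\le f(p)+\|v\|d_S(u)+\sigma d_S(u)^2$.*

**Proof.** Assertion (a) is (3) with $y=x$. For $p\in S$, inequality (3) gives $\langle v,u-p\rangle\ge-\sigma\|u-p\|^2$. Hence
$$\|x-p\|^2\ge(1-2\sigma\lambda)\|u-p\|^2+\lambda^2\|v\|^2,$$
which proves (b). Assertion (c) follows from (a) and
$$d_S(u)^2-d_S(x)^2\le2d_S(u)\big(d_S(u)-d_S(x)\big)\le2\rho\lambda\|v\|^2 .$$
For (d), the convex function $f+\frac\sigma2\|\cdot-p\|^2$ majorizes $h$, and its values at $u$ and $p$ are $h(u)$ and $f(p)\le h(u)$. The last inequality is (3) with $y=p$. □

**Theorem 1** (Intermediate Stationary Values)**.** *For each $\theta\in(0,1)$, there is a constant $C\ge1$ with the following property. Let $f$ be $\sigma$-weakly convex, let $p,q\in S$, and suppose that (2) holds on $U=\mathbb B_{C\|p-q\|}(p)$ with $\sigma\rho=\theta$. Then every number between $f(p)$ and $f(q)$ belongs to $f(S\cap U)$.*

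*In particular, if (2) holds on $\mathbb E$ with $\sigma\rho<1$, then $f(S)$ is an interval.*

**Proof.** Set $r:=\|p-q\|$ and
$$\lambda:=\frac{1-\theta}{2\sigma},\quad L:=1+\frac\rho\lambda=\frac{1+\theta}{1-\theta},\quad \kappa:=\Big(1+\frac{(1-\theta)^2}{8\theta}\Big)^{-1/2},\quad C:=2+\frac{2L}{1-\kappa}.$$
Let $c$ lie between $f(p)$ and $f(q)$, and define
$$A:=\{z\in S: f(z)\ge c\},\qquad B:=\{z\in S: f(z)\le c\}.$$
These sets are nonempty, they are closed by (4), and their union is $S$. We must find a point of $A\cap B\cap U$.

We construct connected sets $\Gamma_n$, each meeting both $A$ and $B$, such that
$$m_n:=\sup_{\Gamma_n}h-c\le\sigma r^2\kappa^{2n},\qquad \Gamma_n\subseteq\mathbb B_{r_n}(p),\quad\text{where } r_n:=r\Big(1+L\sum_{j<n}\kappa^j\Big). \tag{6}$$
Note that $r_n\le Cr/2$. Take $\Gamma_0=[p,q]$. On this segment, $d_S\le r/2$ and $f\le\max\{f(p),f(q)\}+\sigma r^2/8$. Together with (4), this gives $m_0\le3\sigma r^2/4$.

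Suppose that $\Gamma_n$ has been constructed. Because $J_\lambda$ is continuous and fixes $S$, the set $J_\lambda(\Gamma_n)$ is connected and meets both $A$ and $B$. Hence there is $x^n\in\Gamma_n$ such that $u^n:=J_\lambda x^n$ is equidistant from $A$ and $B$. We can therefore choose $a^n\in A\cap P_S(u^n)$ and $b^n\in B\cap P_S(u^n)$. Define
$$\Gamma_{n+1}:=[a^n,u^n]\cup[u^n,b^n],\qquad v^n:=(x^n-u^n)/\lambda .$$
By Lemma 1(b), $\|u^n-p\|\le2\|x^n-p\|\le Cr$. Thus $u^n\in U$ and $d_S(u^n)\le\rho\|v^n\|$.

Lemma 1(d) gives $m_{n+1}=h(u^n)-c$. Using $h(u^n)\ge f(a^n)\ge c$ for the lower bound, and Lemma 1(d) with $f(b^n)\le c$ for the upper bound, we obtain
$$0\le m_{n+1}\le2\rho\|v^n\|^2. \tag{7}$$
Because $1-\theta-\sigma\lambda/2\ge\sigma\lambda$, Lemma 1(c) gives
$$m_{n+1}+\sigma\lambda^2\|v^n\|^2\le h(x^n)-c\le m_n. \tag{8}$$
Now $\sigma\lambda^2/(2\rho)=(1-\theta)^2/(8\theta)$, so (7) and (8) imply $m_{n+1}\le\kappa^2m_n$ and $\lambda\|v^n\|\le r\kappa^n$. Every point of $\Gamma_{n+1}$ is therefore within distance $(\lambda+\rho)\|v^n\|\le Lr\kappa^n$ of $x^n$. This proves (6) for $n+1$.

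The last estimate applies to $x^{n+1}$, $a^n$, and $b^n$. Hence $\{x^n\}$ is a Cauchy sequence, and its limit is also the limit of $\{a^n\}$ and $\{b^n\}$. This limit belongs to $A\cap B\cap U$. □

The interval in Theorem 1 is a single point whenever a Sard-type theorem applies. For smaller values of $\sigma\rho$, no such theorem is needed.

**Proposition 2.** *Let $f$ be $\sigma$-weakly convex, and let (2) hold on $\mathbb E$ with $\sigma\rho<4\sqrt2-5$. Then $S=\operatorname{argmin}f$.*

**Proof.** Dividing $f$ by $\sigma$, we may assume that $\sigma=1$. Suppose that some stationary point is not a global minimizer. By (3),
$$k:=\sup\Big\{\frac{2(f(p)-f(x))}{\|x-p\|^2}: p\in S,\ x\ne p\Big\}\in(0,1].$$
Let $R:=\sqrt2-1$, fix $r\in(R,1)$, and choose $p$ and $x$ for which the quotient is at least $k(1+r^2)/2$. The hypotheses and the number $k$ are unchanged if $f$ is replaced by $\ell^{-2}f(y_0+\ell\,\cdot)$ plus a constant. We may thus assume that $p=e$ and $x=-e$ with $\|e\|=1$, $f(e)=0$, and $f(-e)\le-k(1+r^2)$. Weak convexity gives
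$$f(0)\le\tfrac12-\tfrac k2(1+r^2). \tag{9}$$
For every $z\in S$, the definition of $k$ yields
$$-\tfrac k2\|z-e\|^2\le f(z)\le f(-e)+\tfrac k2\|z+e\|^2,$$
and hence $\|z\|\ge r$.

Fix $\mu\in(0,1/\rho)$, and let $y$ minimize $f+\mu(r\|\cdot\|-\frac12\|\cdot\|^2)$ over $\mathbb B_R(0)$. If $\|y\|<R$, the sum rule provides $v\in\partial f(y)$ with $\|v\|\le\mu(r-\|y\|)<d_S(y)/\rho$, contrary to (2). So $\|y\|=R$, and $f(y)\ge-\frac k2\|y-e\|^2\ge-k$. Comparing the objective values at $y$ and at the origin gives
$$f(0)\ge-k+\mu(rR-R^2/2).$$
Combine this with (9), and let $r\uparrow1$ and $\mu\uparrow1/\rho$. The result is $\rho\ge2R-R^2=4\sqrt2-5$, a contradiction. □

## 4. The Proximal Point Algorithm

**Assumption 1** (Regularity Assumptions)**.** *The function $f$ is $\sigma$-weakly convex, $\partial f$ is metrically subregular for zero on $\mathbb E$ with constant $\rho$, and one of the following holds.*

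a. *$\sigma\rho<1$, and $f(S)$ has empty interior.*

b. *$\sigma\rho<4\sqrt2-5$.*

An lsc function that is semialgebraic, or definable in an o-minimal structure, has finitely many stationary values (Bolte et al. [5]). Under the separation assumption of Luo and Tseng [15], there are at most countably many. In these cases, (a) reduces to $\sigma\rho<1$. We do not assume that $f$ is bounded below or that $S$ is bounded.

**Theorem 2** (Global Convergence)**.** *Under Assumption 1, $S=\operatorname{argmin}f$. With $f^*:=\min f$,*
$$(\forall (u,v)\in\operatorname{gph}\partial f):\quad f(u)-f^*\le\tfrac32\rho\|v\|^2. \tag{10}$$
*For every $\lambda\in(0,1/\sigma)$ and $x^0\in\operatorname{dom}f$, the sequence $x^{n+1}=J_\lambda x^n$ converges R-linearly to a global minimizer, and*
$$f(x^{n+1})-f^*\le\frac{3\rho}{3\rho+\lambda(2-\sigma\lambda)}\,\big(f(x^n)-f^*\big). \tag{11}$$
*For $\lambda=1/(2\sigma)$, the factor in (11) is $4\sigma\rho/(1+4\sigma\rho)<4/5$.*

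**Proof.** In case (b), the first assertion is Proposition 2. In case (a), Theorem 1 shows that $f(S)$ consists of one number $f^*$, so $h\ge f^*$ on $\mathbb E$. Take any $y^0\in\operatorname{dom}f$, and generate $\{y^n\}$ by the proximal point algorithm with step size $(1-\sigma\rho)/(2\sigma)$. By Lemma 1(c), the steps are square summable. Hence $d_S(y^n)\to0$ by (2), and Lemma 1(a) gives
$$f(y^0)\ge f(y^n)\ge f^*-\tfrac\sigma2d_S(y^n)^2\to f^* .$$
Thus $S=\operatorname{argmin}f$.

Inequality (3) with $y\in P_S(u)$ now gives $f(u)-f^*\le\|v\|d_S(u)+\frac\sigma2d_S(u)^2$, and (10) follows from (2). Combining (10) with Lemma 1(a) yields (11). Lemma 1(a) also gives
$$\|x^{n+1}-x^n\|^2\le2\lambda\big(f(x^n)-f^*\big). \tag{12}$$
The steps therefore decay geometrically, and $\{x^n\}$ converges R-linearly to a fixed point of $J_\lambda$. □

The substance of Theorem 2 is the identity $S=\operatorname{argmin}f$. The passage from there to the Polyak–Łojasiewicz inequality (10) and to (11) is standard (Drusvyatskiy et al. [7], Liao et al. [13], Polyak [17]).

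**Corollary 1** (Local Convergence)**.** *Let $f$ be $\sigma$-weakly convex, and let (2) hold on a neighborhood $U$ of $\overline x\in S$ with $\sigma\rho<1$. Suppose that $f(S\cap U)$ has empty interior. Then $\overline x$ is a local minimizer. For each $\lambda\in(0,1/\sigma)$, the proximal point algorithm converges R-linearly to a point of $S$ from every $x^0$ sufficiently close to $\overline x$.*

**Proof.** By Theorem 1 with $p=\overline x$, all stationary points near $\overline x$ have the value $f(\overline x)$. Hence $f\ge f(\overline x)-\frac\sigma2d_S^2$ near $\overline x$. Drusvyatskiy et al. [8, theorem 3.1] show that this inequality, together with (2) and $\sigma\rho<1$, implies $f\ge f(\overline x)+\frac\alpha2d_S^2$ near $\overline x$ for some $\alpha>0$.

Thus, with $f^*:=f(\overline x)$, both $f\ge f^*$ and (10) hold on some ball $B$ centered at $\overline x$. As long as $x^1,\dots,x^n\in B$, estimates (11) and (12) bound $\|x^n-x^1\|$ by a fixed multiple of $(f(x^1)-f^*)^{1/2}$. As $x^0\to\overline x$, we have $x^1\to\overline x$ and, by (10), $f(x^1)\to f^*$. Because $J_\lambda$ is continuous and fixes $\overline x$, induction shows that all iterates remain in $B$ when $x^0$ is close enough to $\overline x$. The conclusion follows as in Theorem 2. □

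The next two examples show that Assumption 1 permits nonconvex solution sets and that Theorem 2 depends on the mapping being a subdifferential.

**Example 1** (A Nonconvex Solution Set)**.** Let
$$f(x,y)=|y-\tfrac12\sin x|+\tfrac12\big((|y|-\tfrac12)^+\big)^2 .$$
This function is $\frac12$-weakly convex and vanishes exactly on the curve $y=\frac12\sin x$. Off the curve, $|\partial f/\partial y|=\max\{1,|y|+\frac12\}$, which is at least the distance to the curve. So $S$ is this curve, and Assumption 1 holds with $\rho=1$.

**Example 2** (General Mappings)**.** Let $F(x,y)=(0,2\sigma x)$. Then $F+\sigma\,\mathrm{Id}$ is monotone, and $F$ is metrically subregular for zero on $\mathbb R^2$ with $\sigma\rho=1/2$. Its resolvent maps $(x,y)$ to $(x,y-2\sigma\lambda x)$. The proximal point algorithm therefore diverges for every $\lambda>0$ unless it starts at a zero of $F$.

## 5. Lower Bounds

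We now show that for $\sigma\rho\ge1$, no algorithm has a guarantee like Theorem 2.

Let $\mathcal F(\sigma,\rho,\Delta)$ be the class of semialgebraic, $\sigma$-weakly convex functions $f$, on any $\mathbb R^m$, such that $f(0)-\inf f\le\Delta$ and $\partial f$ is metrically subregular for zero on $\mathbb R^m$ with constant $\rho$. A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial f(x))\le\epsilon$.

An *algorithm* knows $\sigma,\rho,\Delta,\epsilon$, and $m$. It makes adaptive queries and then outputs a point. A *query* is a pair $(x,\lambda)\in\mathbb R^m\times[0,1/\sigma)$. The reply consists of $u=J_\lambda x$, where $J_0:=\mathrm{Id}$, and the germ of $f$ at $u$. It thus includes $f(u)$, the whole of $\partial f(u)$, and all derivatives that exist at $u$.

### 5.1. A Subregular Chain

The hard function is a chain of planar blocks with coordinates $(t,s)$. An algorithm sees only points with $s\approx1$, and it must move $t$ from about $0$ past $5/2$ before the next block becomes active. Subregularity is supplied by a stationary point at $(0,0)$, in a direction that is never revealed. For this, the visible slope must be at least $\sqrt{1+t^2}$ in the first part of the block. The construction is possible because
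$$\int_0^2\big(\sqrt{1+r^2}-r\big)\,dr=\sqrt5-2+\tfrac12\ln(2+\sqrt5)<0.958 . \tag{13}$$

Set $\delta:=1/200$, $\omega:=1+2\delta$, and $\beta(r):=\sqrt{r^2+\omega^2}-r$. The function $\beta$ is positive and strictly decreasing. For $l=0,\dots,199$, let $\beta_l:=\beta(l/100)$. Let $\varphi:\mathbb R\to\mathbb R$ be the convex piecewise affine function that vanishes on $[2,\infty)$, has slope $-\beta_l$ on $[l/100,(l+1)/100]$, and has slope $-\beta_0=-\omega$ on $(-\infty,0]$. By (13),
$$\varphi(-\delta)\le\omega\delta+\frac\omega{100}+\int_0^2\beta(r)\,dr\le0.00505+0.0101+(0.958+0.02)<1 .$$
Write $\varphi(r)=\max\{0,\max_l(\alpha_l-\beta_lr)\}$, where $0<\alpha_l<\alpha_0=\varphi(0)<1$ for $l\ge1$. Define
$$E(t,s):=\max\big\{0,\ \max_l(\alpha_ls-\beta_lt)\big\},\qquad Q:=[-\delta,\tfrac72]\times[0,1+\delta],\qquad \bar s:=\min\{s,1\}.$$
The function $E$ is sublinear, and $E(t,s)=s\varphi(t/s)$ for $s>0$. Moreover,
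$$E(t,s)=0\ \text{ if }t\ge2s\ge0,\qquad 0\le E(t,\bar s)<1\ \text{ if }(t,s)\in Q. \tag{14}$$

**Lemma 2.** *If $(t,s)\in Q$, $t<2\bar s$, and $(-b,a)\in\partial E(t,\bar s)$, then $(t^++b)^2\ge t^2+s^2$.*

**Proof.** If $t\le0$, then $(t,\bar s)\neq(0,0)$, and only the piece $l=0$ is active. Hence $b^2=\omega^2\ge\delta^2+(1+\delta)^2\ge t^2+s^2$.

If $t>0$, put $r=t/\bar s\in(0,2)$. Then $-b\in\partial\varphi(r)$, so $b\ge\beta(r)$ and $b^2+2br\ge\omega^2$. Consequently,
$$(t+b)^2=t^2+2br\bar s+b^2\ge t^2+\bar s\omega^2\ge t^2+s^2 . \qquad\square$$

For $z=(z_1,\dots,z_N)$ with $z_i=(t_i,s_i)$, and with the convention $t_0:=7/2$, define
$$g(z):=\sum_{i=1}^N\Big[\iota_Q(z_i)-\tfrac12(t_i^+)^2-\tfrac12\bar s_i^{\,2}+\pi_i(z)^+\Big],\qquad \pi_i(z):=E(t_i,\bar s_i)+t_{i-1}-\tfrac72 . \tag{15}$$

**Proposition 3** (Subregularity at the Threshold)**.** *The function $g$ is semialgebraic and $1$-weakly convex. For each $z\in Q^N$, there is a stationary point $\hat z$ of $g$ such that*
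$$(\forall v\in\partial g(z)):\quad\|z-\hat z\|\le\|v\| .$$
*If $t_N<2$ and $s_i\ge1$ for all $i$, then $\|z-\hat z\|\ge1$.*

**Proof.** Semialgebraicity is clear. We proceed in three steps.

*Step 1: Subgradients.* For $a\le1$, the function $\psi_a(s):=\frac12(s^2-\bar s^2)+a\bar s$ is convex, because its derivative is $a$ for $s<1$ and $s$ for $s>1$. Adding $\frac12\|z_i\|^2$ to the $i$th summand of (15) gives
$$\iota_Q(z_i)+\tfrac12\min\{t_i,0\}^2+\max\Big\{\psi_0(s_i),\ \max_{(a,b)}\big(\psi_a(s_i)-bt_i\big)+t_{i-1}-\tfrac72\Big\},$$
where $(a,b)$ ranges over $(0,0)$ and the pairs $(\alpha_l,\beta_l)$. This is convex, so $g$ is $1$-weakly convex.

Let $v\in\partial g(z)$ have blocks $v_i=(v_i',v_i'')$. The convex sum and maximum rules provide $\nu_i\in[0,1]$ and $(-b_i,a_i)\in\nu_i\,\partial E(t_i,\bar s_i)$, with $\nu_i=0$ if $\pi_i(z)<0$ and $\nu_i=1$ if $\pi_i(z)>0$, such that
$$\begin{aligned}
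v_i'&\le-t_i^+-b_i+\nu_{i+1}&&\text{if }t_i<\tfrac72,\text{ with equality if also }t_i>-\delta,\\
v_i''&=a_i-s_i&&\text{if }0<s_i<1 .
\end{aligned} \tag{16}$$
Here $\nu_{N+1}:=0$ and $b_i\ge0$. We record two consequences:
$$t_{i-1}\le\tfrac52\ \Longrightarrow\ \nu_i=0,\qquad\qquad t_{i-1}=\tfrac72\ \Longrightarrow\ (-b_i,a_i)\in\partial E(t_i,\bar s_i). \tag{17}$$
The first follows from (14). For the second, either $E(t_i,\bar s_i)>0$ and $\nu_i=1$, or $E(t_i,\bar s_i)=0$ and the convex set $\partial E(t_i,\bar s_i)$ contains zero.

*Step 2: The stationary point.* Call an index $i\ge0$ *late* if $t_i\ge2$ and *early* otherwise. Thus $0$ is late. A *front* is an early index whose predecessor is late. If $i$ is a front, put $\hat z_i:=(0,0)$. For all other $i\geq1$, put
$$\hat t_i:=\begin{cases}7/2&\text{if $i$ is late},\\ \min\{t_i,0\}&\text{if $i$ is early},\end{cases}\qquad\qquad \hat s_i:=\begin{cases}s_i&\text{if }s_i\ge1,\\0&\text{if }s_i<1.\end{cases}$$
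Then $\pi_i(\hat z)\le0$ for every $i$. Indeed, the $E$ term vanishes if $i$ is late or a front, and $\hat t_{i-1}\le0$ otherwise.

Let $g_0$ be the separable function obtained by deleting the terms $\pi_i^+$ from (15). Because $\hat t_i\in[-\delta,0]\cup\{7/2\}$ and $\hat s_i\in\{0\}\cup[1,1+\delta]$, the point $\hat z$ is stationary for $g_0$. Because $g\ge g_0$ with equality at $\hat z$, (3) shows that $\hat z$ is stationary for $g$.

If $t_N<2$, then a front exists. This gives the last assertion of the proposition.

*Step 3: The estimate.* Let $D_i:=\|v_i\|^2-\|z_i-\hat z_i\|^2$. We show that $\sum_iD_i\ge0$.

If $i$ is not a front, then $|v_i''|\ge|s_i-\hat s_i|$. This is trivial unless $0<s_i<1$. In that case $a_i=0$, because either $i$ is late and $E$ vanishes near $z_i$, or $i-1$ is early and $\nu_i=0$. So $v_i''=-s_i$. There are now four cases.

(i) *The index $i$ is early and not a front.* Then $\nu_{i+1}=0$, so $|v_i'|\ge t_i^+=|t_i-\hat t_i|$ and $D_i\ge0$.

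(ii) *The index $i$ is late.* If $t_i=7/2$, then $D_i\ge0$. Otherwise, (16) and (17) give
$$D_i\ge\begin{cases}t_i^2-(\frac72-t_i)^2\ge\frac74&\text{if }2\le t_i\le\frac52,\\[2pt](t_i-1)^2-(\frac72-t_i)^2\ge\frac54&\text{if }\frac52<t_i<\frac72 .\end{cases}$$

(iii) *The index $i$ is a front and $t_{i-1}<7/2$.* Again $|v_i'|\ge t_i^+$, so $D_i\ge-\delta^2-(1+\delta)^2>-5/4$. Here $i\ge2$, and (ii) gives $D_{i-1}+D_i\ge0$.

(iv) *The index $i$ is a front and $t_{i-1}=7/2$.* Then $|v_i'|\ge t_i^++b_i$, and $w:=(-b_i,a_i)\in\partial E(t_i,\bar s_i)$. If $t_i<2\bar s_i$, Lemma 2 gives $D_i\ge0$. Otherwise, $t_i\ge 2s_i\ge0$ and $s_i<1$. If $s_i=0$, then $|v_i'|\ge t_i=\|z_i\|$. If $s_i>0$, then $v_i=w-z_i$, and $\langle w,z_i\rangle=E(z_i)=0$ by sublinearity and (14). In both situations, $D_i\ge0$.

The pairs $\{i-1,i\}$ in case (iii) are disjoint. Hence $\sum_iD_i\ge0$. □

### 5.2. Oracle Complexity

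**Theorem 3** (Lower Bound)**.** *Let $\sigma,\rho,\Delta,\epsilon>0$, and suppose that $N:=\lfloor\sigma\Delta/(32\epsilon^2)\rfloor\ge1$. The following assertions hold.*

a. *Let $\sigma\rho\ge1$. For every deterministic algorithm that makes fewer than $N$ queries, there is $f\in\mathcal F(\sigma,\rho,\Delta)$ on $\mathbb R^{3N}$ for which the output is not $\epsilon$-stationary.*

b. *Let $\sigma\rho>1$. There is a dimension $m=O(N\log 2N)$, with implied constant depending only on $\sigma\rho$, such that the following holds. For every randomized algorithm that makes fewer than $N$ queries, there is $f\in\mathcal F(\sigma,\rho,\Delta)$ on $\mathbb R^m$ for which the output is $\epsilon$-stationary with probability at most $1/10$.*

**Proof.** The scaling $f\mapsto\sigma\ell^2f(\cdot/\ell)$ with $\ell=2\epsilon/\sigma$ reduces the theorem to the case $\sigma=1$, $\epsilon=1/2$, and $\Delta\ge8N$. In case (a), put $R:=\infty$ and $\chi:=1$. In case (b), define $R$ and $\chi$ by
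$$\chi=1-16N/R^2=\max\{1/\rho,\,1/2\}.$$
Given orthonormal vectors $e_1,\dots,e_{2N}\in\mathbb R^m$, define $z(x)$ by
$$t_i(x):=\langle x,e_i\rangle-\tfrac\delta2,\qquad s_i(x):=\langle x,e_{N+i}\rangle+1+\tfrac\delta2\qquad(i=1,\dots,N),$$
and let $f(x):=g(z(x))+\iota_{\mathbb B_R(0)}(x)$.

*Step 1: The function $f$ belongs to the class.* It is semialgebraic and $1$-weakly convex. We have $f(0)\le1-N/2$ and $\inf f\ge-49N/8-N/2$, so the initial gap is at most $8N$.

Let $V$ be the span of the $e_j$. Write $x\in\operatorname{dom}f$ as $\xi+y$ with $\xi\in V$ and $y\perp V$. Because $z(x)\in Q^N$, we have $\|\xi\|\le4\sqrt N$. Each $w\in\partial f(x)$ has the form $w=v+\zeta x$, where $v\in V$ represents a subgradient of $g$, $\zeta\ge0$, and $\zeta=0$ unless $\|x\|=R$. If $\|x\|=R$, then $\|w\|^2\ge\|v\|^2-\langle v,\xi\rangle^2/R^2$. So $\|w\|^2\ge\chi\|v\|^2$ in all cases.

Let $\hat\xi\in V$ correspond to the point $\hat z$ of Proposition 3. Let $\hat y$ be the projection of $y$ onto the ball of radius $(R^2-\|\hat\xi\|^2)^{1/2}$ about the origin. Then $\hat\xi+\hat y$ is stationary for $f$. If $R=\infty$, then $\hat y=y$. If $R<\infty$, the function $(R^2-\|\cdot\|^2)^{1/2}$ is Lipschitz on $\mathbb B_{4\sqrt N}(0)$ with constant $(1/\chi-1)^{1/2}$. In either case, $\|y-\hat y\|^2\le(1/\chi-1)\|\xi-\hat\xi\|^2$. Therefore,
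$$d_S(x)^2\le\|\xi-\hat\xi\|^2/\chi\le\|v\|^2/\chi\le\|w\|^2/\chi^2\le\rho^2\|w\|^2 .$$
So $f\in\mathcal F(1,\rho,\Delta)$. The last assertion of Proposition 3 also gives
$$t_N(x)<2\ \text{ and }\ \min_is_i(x)\ge1\quad\Longrightarrow\quad\operatorname{dist}(0,\partial f(x))\ge\sqrt\chi>\tfrac12 . \tag{18}$$

*Step 2: A simulated run.* For $k=1,\dots,N$, let
$$f_k:=\iota_{\mathbb B_R(0)}-\frac N2+\sum_{i=1}^k\Big[\iota_{[-\delta,7/2]}(t_i)-\tfrac12(t_i^+)^2+\big(\varphi(t_i)+t_{i-1}-\tfrac72\big)^+\Big]. \tag{19}$$
This function is $1$-weakly convex and is determined by $e_1,\dots,e_k$. By (14), $f=f_k$ on a neighborhood of every point $u$ such that
$$t_k(u)\le2\qquad\text{and}\qquad|\langle u,e_j\rangle|<\delta/2\quad(k<j\le2N). \tag{20}$$

After padding, we may assume that the algorithm makes exactly $N-1$ queries. We treat its output $x^N$ as an $N$th query with $\lambda_N=0$. Run the algorithm, answering its $k$th query $(x^k,\lambda_k)$ with $f_k$ in place of $f$. Then $x^k$ depends only on $e_1,\dots,e_{k-1}$ and on the random choices of the algorithm.

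Let $\Pi_k$ be the orthogonal projector onto $\{e_1,\dots,e_k\}^\perp$, with $\Pi_0=\mathrm{Id}$. Let $\gamma:=\delta/(8R)$, so that $\gamma=0$ in case (a). We claim that if
$$|\langle x^k,e_j\rangle|\le\gamma\|\Pi_{k-1}x^k\|\qquad(1\le k\le N,\ \ k\le j\le2N), \tag{21}$$
then the simulated run is the true run on $f$, and its output is not $\frac12$-stationary.

Fix $k$, write $(x,\lambda)$ for the $k$th query, and let $u$ be the point returned. If $\lambda=0$ and $\|x\|>R$, then both $f$ and $f_k$ equal $+\infty$ near $x$, and the reply is correct. Otherwise, $\|u\|\le R$ and
$$x=\mu u+\lambda v,\qquad\mu\ge1,\quad v\in\operatorname{span}\{e_1,\dots,e_k\}.$$
For $\lambda>0$, the vector $v$ is a subgradient at $u$ of the sum in (19). For $\lambda=0$, we take $\mu=1$ and $v=0$.

If $R<\infty$, then $\|\Pi_kx\|=\mu\|\Pi_ku\|\le\mu R$, and (21) with $j=k$ gives $\|\Pi_{k-1}x\|\le2\mu R$. Hence (21) implies
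$$|\langle x,e_j\rangle|\le\mu\delta/4\qquad(j\ge k), \tag{22}$$
and this is trivially true when $R=\infty$. For $j>k$, it follows that $|\langle u,e_j\rangle|\le\delta/4$.

Suppose that $t:=t_k(u)>2$. Because $\varphi$ vanishes near $t$, we have $\langle v,e_k\rangle\ge-t$. As $\lambda<1\le\mu$, this gives
$$\langle x,e_k\rangle\ge\mu(t+\delta/2)-\lambda t\ge\mu\delta/2,$$
contrary to (22). Thus (20) holds, and $f$ and $f_k$ have the same germ at $u$. If $\lambda>0$, this gives $x-u\in\lambda\partial f(u)$, so $u$ is also the resolvent point for $f$. Every reply is therefore correct.

Finally, either $\|x^N\|>R$, or (22) holds for $k=N$ with $\mu=1$. In the first case, $\partial f(x^N)=\emptyset$. In the second, (18) applies. This proves the claim.

*Step 3: Choice of the vectors.* In case (a), choose successively, for $k=1,\dots,N$, a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $x^1,\dots,x^k$. Then choose orthonormal $e_{N+1},\dots,e_{2N}$ orthogonal to $e_1,\dots,e_N$ and $x^1,\dots,x^N$. This is possible in $\mathbb R^{3N}$, and (21) holds.

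In case (b), choose the orthonormal system uniformly at random. Condition on $e_1,\dots,e_{k-1}$ and on the random choices of the algorithm. Then $x^k$ is fixed, and each $e_j$ with $j\ge k$ is uniformly distributed on the unit sphere of the range of $\Pi_{k-1}$. For $e$ uniform on the unit sphere of $\mathbb R^n$ and a fixed vector $y$, the probability that $|\langle y,e\rangle|>\gamma\|y\|$ is at most $2\exp(-n\gamma^2/2)$ (Ball [4, lemma 2.2]). Hence (21) fails with probability at most
$$4N^2\exp\big(-(m-N)\gamma^2/2\big).$$
Because $\gamma^{-2}$ is proportional to $N$, this is at most $1/10$ for some $m=O(N\log2N)$. The success probability, averaged over the orthonormal system, is then at most $1/10$. The same bound therefore holds for some fixed system. □

**Corollary 2** (The Threshold)**.** *Let $\epsilon^2\le\sigma\Delta/32$. Let $K$ be the least number of queries with which a deterministic algorithm finds an $\epsilon$-stationary point of every $f\in\mathcal F(\sigma,\rho,\Delta)$. Then*
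$$K\le1+\Big\lceil\log_{5/4}\frac{8\sigma\Delta}{3\epsilon^2}\Big\rceil\quad\text{if }\sigma\rho<1,\qquad\quad\Big\lfloor\frac{\sigma\Delta}{32\epsilon^2}\Big\rfloor\le K\le\Big\lceil\frac{8\sigma\Delta}{3\epsilon^2}\Big\rceil\quad\text{if }\sigma\rho\ge1 .$$
*The proximal point algorithm with $\lambda=1/(2\sigma)$ and $x^0=0$ achieves both upper bounds.*

**Proof.** For this step size, Lemma 1(a) gives
$$\operatorname{dist}\big(0,\partial f(x^{n+1})\big)^2\le\tfrac{8\sigma}3\big(f(x^n)-f(x^{n+1})\big).$$
Summing over $n$ proves the second upper bound, without any use of (2). If $\sigma\rho<1$, Theorem 2 bounds the right-hand side by $\frac{8\sigma}3(4/5)^n\Delta$. The lower bound is Theorem 3(a). □

**Remark 2** (Smooth Functions)**.** For $\sigma\rho>1$, the lower bound does not depend on nonsmoothness. Let $\eta:=\min\{1/\sigma,(\rho-1/\sigma)/3\}$, $1/\sigma':=1/\sigma+\eta$, and $\rho':=\rho-\eta$. Then $\sigma'\rho'>1$ and $\sigma'\ge\sigma/2$. For $f\in\mathcal F(\sigma',\rho',\Delta)$, the Moreau envelope of $f$ with parameter $\eta$ has a Lipschitz gradient with graph $\{(u+\eta v,v):v\in\partial f(u)\}$. It therefore belongs to $\mathcal F(\sigma,\rho,\Delta)$. A query $(x,\lambda)$ to the envelope can be answered from the query $(x,\lambda+\eta)$ to $f$. One further query converts an $\epsilon$-stationary point of the envelope into one of $f$. Hence the bound $\Omega(\sigma\Delta/\epsilon^2)$ also holds for finite functions with Lipschitz gradients.

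## 6. Concluding Remarks

Proposition 1 translates the results into the language of Luke and Tam [14]. Consider semialgebraic functions that are bounded below and whose subdifferentials are globally submonotone with violation $\tau>0$ and globally subregular with constant $\rho$. This class admits a dimension-free query bound that is logarithmic in $1/\epsilon$ if and only if
$$\rho<\frac{1+2\tau+\sqrt{1+4\tau}}{2\tau}.$$

Theorem 3 is consistent with the asymptotic linear rates known for arbitrary $\rho$. It shows that, when $\sigma\rho\ge1$, the wait for the linear phase can be as long as the time needed to find an $\epsilon$-stationary point of a general weakly convex function.

Two questions remain open. First, we do not know whether the hypothesis on $f(S)$ in Theorem 2 can be dropped when $4\sqrt2-5\le\sigma\rho<1$. By Theorem 1, a counterexample would have a whole interval of stationary values. Second, at the single value $\sigma\rho=1$, our lower bound covers deterministic algorithms only.
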